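\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Pos}{\mathcal{P}}
\newcommand{\p}[1]{\mathsf{#1}}
\newcommand{\nil}{\mathit{nil}}

\title{Expressive Power of Safe Forall-Existential Bridge Rules:\\ The Role of URIs and Blank Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A quad-system is \emph{safe} if its chase never nests two blank nodes that were created by the same rule from the same arguments, up to a renaming of blank nodes. Joseph, Kuper, Mossakowski and Serafini proposed this notion as a generalization of model-faithful acyclicity. Safety tells URIs from blank nodes, so what a rule set can safely do depends on how many URIs its data is sure to contain. We determine this dependence exactly, for Boolean queries over a fixed set of input contexts without local inference rules.

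Suppose that blank nodes are barred from some positions of the data, and let $u$ be the number of URIs in those positions. A query is expressed by a single rule set that is safe on all such data iff it is closed under homomorphisms (fixing finitely many URIs) and is decided by weakly acyclic rule sets $R_u$ constructible in time polynomial in $u$. Datalog programs of exponential width, constructible in doubly exponential time, give the same class. The single rule set uses no order, negation or inequality, and can be made safe under every order of rule applications, fair or not.

Consequently, safe rule sets express exactly the Datalog queries if blank nodes may occur anywhere, and exactly the homomorphism-closed 2EXPTIME queries if they occur nowhere. If they are barred only from the predicate position, as in standard RDF, the class lies strictly in between. Safety on all data is undecidable, but a decidable class of safe rule sets has the same expressive power.
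\end{abstract}

\begin{keywords}
Quads, Forall-existential rules, Restricted chase, Blank nodes, Expressive power, Datalog, Semantic Web
\end{keywords}

\section{Introduction}
Data on the Semantic Web refers to things in two ways. A URI gives a resource a global name, whereas a blank node only asserts that the resource exists. Generalized RDF admits a blank node in every position of a triple, and standard RDF forbids blank predicates. Many datasets are ground, either by design or because their blank nodes were replaced by fresh URIs. For conjunctive query answering the difference is normally immaterial, as such a replacement affects no Boolean query that avoids the new URIs.

The difference does matter for the termination criterion of Joseph et al.~\cite{JKMS}. They study \emph{quad-systems}, in which triples are grouped into contexts and connected by forall-existential bridge rules. They call a quad-system \emph{safe} if no blank node of its chase is built upon another one that has the same rule and an isomorphic vector of arguments. An isomorphism may rename blank nodes, but not URIs. For instance, apply the rule
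\[
c\colon(x,p,z),\ c'\colon(p,\p{next},p')\ \to\ \exists y\ c\colon(z,p',y)
\]
to a quad $c\colon(a,p_1,b)$ and a $\p{next}$-path $p_1,\dots,p_u$. The chase nests $u-1$ blank nodes. It is safe if the $p_i$ are distinct URIs, and unsafe if they are blank nodes and $u\ge4$. Thus the URIs of the data pay for the depth of the chase.

In this work we ask how much expressive power they buy: \emph{which queries can be expressed by a rule set that is safe on all data with URIs in prescribed positions?} The rule above does not qualify, since the path may close into a cycle. A rule set has to protect itself against such data, although it cannot test two URIs for inequality, order them or count them. We show that these handicaps cost nothing beyond closure under homomorphisms. The contributions are as follows.
\begin{enumerate}
\item We prove that one safe rule set is exactly as expressive as a polynomial-time uniform family of weakly acyclic rule sets, indexed by the number of URIs in the prescribed positions, that decides a homomorphism-closed query. We give a second characterization by families of Datalog programs. The order of rule applications has no effect on the class (Theorem~\ref{thm:main}).
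\item We derive that on ground data, safety captures the homomorphism-closed queries in 2EXPTIME. On generalized RDF it captures Datalog, as the stricter notions of msafety and csafety do in all cases. For standard RDF we exhibit a threshold that separates it from both (Theorem~\ref{thm:threshold}).
\item We show that safety on all data is undecidable, and give a decidable class of safe rule sets with the full expressive power (Theorem~\ref{thm:recognition}).
\end{enumerate}
The closest earlier results are those of Bourgaux et al.~\cite{BCKRT} and of Hanisch and Kr\"otzsch~\cite{HK}. The former capture the decidable homomorphism-closed queries, with a class of rule sets that cannot be recognized. The latter give decidable classes that are complete for $k$-EXPTIME under Datalog-first strategies. Completeness does not say which queries of a complexity class are expressible, and that is the question answered here for safety.

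Sections~\ref{sec:prelim} and~\ref{sec:queries} give the definitions and the main theorem. Sections~\ref{sec:upper} and~\ref{sec:lower} prove its two directions, and Section~\ref{sec:comparison} draws the consequences. Related work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:conclusion} summarizes.

\section{Quad-Systems and Safety}\label{sec:prelim}
A \emph{constant} is a URI or a blank node. Literals behave like URIs in all the definitions, so we count them as URIs. A quad $c\colon(s,p,o)$ is written as a ternary atom $c(s,p,o)$, and $c$ is its \emph{context}. A \emph{quad-graph} is a finite set of quads. A \emph{bridge rule} (BR) has the form
\[
\mathit{body}(\vec x,\vec z)\to\exists\vec y\ \mathit{head}(\vec x,\vec y),
\]
where body and head are sets of such atoms over variables and URIs. The shared variables $\vec x$ form the \emph{frontier}. A \emph{quad-system} $\langle Q,R\rangle$ consists of a quad-graph and a finite set of BRs. A Boolean contextualized conjunctive query (CCQ) is an existentially closed conjunction of atoms. We assume that contexts have no local inference rules of their own; such rules can be put into $R$. Entailment of CCQs is then first-order entailment \cite[Property~5]{JKMS}.

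\paragraph{Derivations}
A \emph{trigger} $(r,\mu)$ is \emph{applicable} to a set $J$ of quads if $\mu$ maps the body of $r$ into $J$ and no extension of $\mu$ maps the head into $J$. Applying it adds the head, with fresh \emph{Skolem blank nodes} for $\vec y$. A \emph{derivation} is any finite or infinite sequence of such applications, starting from $Q$. It is \emph{fair} if no trigger remains applicable to its result. A CCQ is entailed iff it has a match in the result of a fair derivation, whichever is chosen~\cite{FKMP,DNR}.

Quads of $Q$ have \emph{level} 0. The level of a trigger is the largest level in its body, and the quads it adds have the next level. The \emph{dChase} of~\cite{JKMS} is a fair derivation that always applies an applicable trigger of least level. Its rule for breaking ties will play no role.

\paragraph{Safety}
A Skolem blank node created by $(r,\mu)$ has \emph{origin rule} $r$ and \emph{origin vector} $\mu(\vec x)$. Its \emph{origin contexts} are those in which that application places it. The entries of its origin vector are its \emph{children}, and \emph{descendant} is the transitive closure of child. Its \emph{depth} is one more than the largest depth of a child, or 1 if there is none. Other constants have depth 0. We write $\vec v\cong\vec w$ if a bijection between their blank nodes turns $\vec v$ into $\vec w$.

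\begin{definition}[after \cite{JKMS}]
A derivation is \emph{safe} if no Skolem blank node has a Skolem descendant with the same origin rule and a $\cong$-equivalent origin vector. It is \emph{msafe} (resp.\ \emph{csafe}) if none has a Skolem descendant with the same origin rule (resp.\ origin contexts). A quad-system has one of these properties if its dChase does.
\end{definition}
Csafe quad-systems are msafe, and msafe ones are safe \cite[Theorem~3]{JKMS}.

\begin{property}\label{prop:depth}
Suppose that at most $v$ URIs occur as arguments in $Q$ and $R$, and that frontiers have size at most $w\ge1$. Then a safe derivation is finite, and its constants have depth at most $|R|(v+w)^w$.
\end{property}
\begin{proof}
The $\cong$-class of a vector is determined by replacing each blank node with the index of its first occurrence. So each rule has at most $(v+w)^w$ classes, and no pair of a rule and a class recurs along a chain of children. A rule is applied at most once per origin vector. Hence bounded depth leaves finitely many constants, and finitely many quads.
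\end{proof}

\paragraph{Weak acyclicity and Datalog}
A \emph{position} is a pair $(c,j)$ with $j\in\{1,2,3\}$. For each BR and each body position of a frontier variable, draw an ordinary edge to every head position of that variable, and a special edge to every position of an existential variable. The rule set is \emph{weakly acyclic} if no cycle contains a special edge~\cite{FKMP}.

A \emph{Datalog program} is a finite set of rules without existential variables, whose heads are single atoms over auxiliary predicates of any arity. It may mention URIs. It \emph{accepts} a quad-graph if it derives the atom $\p{goal}$. Its \emph{width} is the least $w\ge3$ that bounds all arities and the number of variables in every rule.

\section{Queries over Quad-Graphs with Named Positions}\label{sec:queries}
Fix a finite nonempty set $\C$ of \emph{input contexts} and a set $\Pos$ of their positions, called \emph{named}. An \emph{input} is a quad-graph over $\C$ with no blank node in a named position. Generalized RDF corresponds to $\Pos=\emptyset$, standard RDF to $\Pos=\C\times\{2\}$, and ground data to $\Pos=\C\times\{1,2,3\}$.

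Let $K$ be a finite set of URIs. A \emph{$K$-homomorphism} from $Q$ to $Q'$ is a map on constants that fixes the members of $K$ and sends each quad of $Q$ to a quad of $Q'$ in the same context. URIs outside $K$ may be moved, just like blank nodes.

\begin{definition}[Query]
A \emph{query} is a class $q$ of quad-graphs over $\C$ that is closed under $K$-isomorphisms for some finite $K$. It is \emph{homomorphism-closed} if it is closed under $K$-homomorphisms for some finite $K$. A set $R$ of BRs, possibly using further contexts, \emph{expresses} $q$ if there is a Boolean CCQ $\mathit{CQ}$ such that every input $Q$ satisfies: $Q\in q$ iff $\langle Q,R\rangle\models\mathit{CQ}$.
\end{definition}

Given $K$, fix distinct URIs $n_1,n_2,\dots$ outside $K$, and put $K_u=K\cup\{n_1,\dots,n_u\}$. A \emph{$u$-input} is an input whose named positions hold only members of $K_u$. Its other positions are unrestricted, so $u$ need not bound its size. An input with $u$ URIs in named positions is $K$-isomorphic to a $u$-input.

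\begin{definition}[Uniform families]
A \emph{weakly acyclic family} for $q$ over $K$ is a sequence of weakly acyclic sets $R_u$ of BRs and Boolean CCQs $\mathit{CQ}_u$, with constants in $K_u$ and computable in time polynomial in $u$, such that a $u$-input $Q$ is in $q$ iff $\langle Q,R_u\rangle\models\mathit{CQ}_u$.

A \emph{Datalog family} for $q$ over $K$ is a sequence of Datalog programs $\Pi_u$ with constants in $K_u$, such that a $u$-input is in $q$ iff $\Pi_u$ accepts it. For some polynomial $\pi$, the program $\Pi_u$ must have width at most $2^{\pi(u)}$ and be computable in time $2^{2^{\pi(u)}}$.
\end{definition}
The members of a family know $u$ and can address each $n_i$ separately. No syntactic relation between them is required.

\begin{theorem}\label{thm:main}
For all $\C$ and $\Pos$ and every query $q$, the following are equivalent.
\begin{itemize}
\item[(a)] Some $R$ expresses $q$, and all derivations of $R$ from inputs are safe.
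\item[(b)] Some $R$ expresses $q$, and $\langle Q,R\rangle$ is safe for every input $Q$.
\item[(c)] For some $K$, $q$ is closed under $K$-homomorphisms and has a weakly acyclic family over $K$.
\item[(d)] For some $K$, $q$ is closed under $K$-homomorphisms and has a Datalog family over $K$.
\end{itemize}
\end{theorem}
\begin{proof}
The dChase is a derivation, so (a) implies (b). The implications from (b) to (c), from (c) to (d) and from (d) to (a) are Lemmas~\ref{lem:unroll}, \ref{lem:flatten} and~\ref{lem:simulation}.
\end{proof}

\section{From Safe BRs to Uniform Families}\label{sec:upper}
This direction combines Property~\ref{prop:depth} with the known translation of bounded-depth chases into Datalog~\cite{Marnette,KR,ZZY}.

\begin{lemma}\label{lem:unroll}
If (b) holds, then (c) holds for every sufficiently large finite $K$.
\end{lemma}
\begin{proof}
Let $K$ contain the constants of $R$ and $\mathit{CQ}$ and some URI $\kappa$, and let $q$ be closed under $K$-isomorphisms. A $K$-homomorphism from $Q$ to $Q'$ extends, step by step along any derivation from $Q$, to a $K$-homomorphism into the result of a fair derivation from $Q'$. So it preserves entailment of $\mathit{CQ}$. Every quad-graph over $\C$ is $K$-isomorphic to a ground one, which is an input. Hence $q$ is closed under $K$-homomorphisms.

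Let $d=|R|(|K|+u+w)^w$, with $w$ as in Property~\ref{prop:depth}. The set $R_u$ has a context $c^{i_1i_2i_3}$ for every context $c$ in use and all $0\le i_1,i_2,i_3\le d$. It copies each input context $c$ to $c^{000}$. For each $r\in R$, assign numbers from $\{0,\dots,d\}$ to the body variables in all possible ways. Give constants the number 0, and give existential variables one more than the largest number in the frontier (1 if the frontier is empty). If no number exceeds $d$, include the copy of $r$ in which each context is indexed by the numbers of its arguments. Similarly, each indexed copy of $\mathit{CQ}$ is the body of a rule with head $\mathit{CQ}_u=\p{goal}(\kappa,\kappa,\kappa)$.

Since $R$ and $\mathit{CQ}$ are fixed, $R_u$ is computed in time polynomial in $u$. Give position $j$ of $c^{i_1i_2i_3}$ rank $i_j$, and the input positions rank 0. Ordinary edges preserve the rank and special edges raise it, so $R_u$ is weakly acyclic.

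Let $Q$ be a $u$-input. We may replace its URIs outside $K_u$ by fresh blank nodes. The result is still an input, and neither membership in $q$ nor entailment of $\mathit{CQ}_u$ changes. By Property~\ref{prop:depth}, the dChase $J$ of $\langle Q,R\rangle$ now has depth at most $d$.

If $\mathit{CQ}$ has no match in $J$, interpret each $c^{i_1i_2i_3}$ as $c$ is in $J$ and leave $\p{goal}$ empty. This gives a model of $\langle Q,R_u\rangle$ in which $\mathit{CQ}_u$ fails. Conversely, index each quad of $J$ by the depths of its arguments. By induction along the dChase, the indexed copy of $J$ maps homomorphically into every model of $\langle Q,R_u\rangle$. So a match of $\mathit{CQ}$ in $J$ forces $\mathit{CQ}_u$.
\end{proof}

\begin{lemma}\label{lem:flatten}
A weakly acyclic set of BRs and a Boolean CCQ, of total size $s$, can be translated in time $2^{2^{\mathrm{poly}(s)}}$ into a Datalog program of width $2^{\mathrm{poly}(s)}$, with no new constants, that accepts exactly the quad-graphs over $\C$ for which the CCQ is entailed. Hence (c) implies (d).
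\end{lemma}
\begin{proof}
Replace each existential variable $y$ of a rule $r$ by the term $f_{r,y}(\vec x)$. The CCQ is entailed iff it has a match in the least Herbrand model of the resulting rules and the data. There, a term of depth $i$ occurs only in positions reached by a path with at least $i-1$ special edges. So all terms have depth at most $3s$.

The \emph{shape} of a term is obtained by replacing each occurrence of a constant with a hole. A shape of depth at most $3s$ has at most $s^{3s+1}$ symbols, so there are $2^{2^{\mathrm{poly}(s)}}$ shapes. Represent an atom $c(t_1,t_2,t_3)$ by a predicate indexed by $c$ and the three shapes, applied to the constants that fill the holes.

For each rule and each assignment of shapes to its variables that keeps the head within depth $3s$, replace every variable by a tuple of new variables, one per hole. Treat the CCQ as the body of a rule for $\p{goal}$, and add rules that copy the data. Bodies contain no function symbols, so the matches of the new rules correspond exactly to those of the old ones.
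\end{proof}

\section{From Uniform Families to Safe BRs}\label{sec:lower}
We want to enumerate the URIs in named positions as a list, build $\Pi_m$ for the length $m$ of the list, and run it. Without inequality, rules cannot exclude lists with repetitions, and these would destroy safety. We send all such lists to a sink $\bot$, where nothing is created and the computation may report anything. The rules cannot tell the sink from a proper list either. They therefore consider every possible guess about which URIs are equal, and accept only if all guesses lead to acceptance. The correct guess never consults the sink. If the query holds, incorrect guesses accept because it is homomorphism-closed.

\subsection{Three Tools}
Derivations and safety make sense for predicates of any arity. The first tool lets us use them.

\begin{lemma}\label{lem:arity}
Let $R$ be a set of forall-existential rules whose heads are single atoms over auxiliary predicates of any arity, and let $\alpha$ be an auxiliary atom over URIs. There are a set $R'$ of BRs and a CCQ that $R'$ entails on exactly the inputs on which $R$ entails $\alpha$. If all derivations of $R$ from inputs are safe, so are those of $R'$. If $R$ is a Datalog program, no Skolem blank node of $R'$ ever has a Skolem child.
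\end{lemma}
\begin{proof}
Give nullary predicates a dummy argument. Replace each auxiliary atom $A(x_1,\dots,x_r)$ by $A_1(t,t,x_1),\dots,A_r(t,t,x_r)$, with a new variable $t$ for each occurrence. In heads and in $\alpha$ the variable $t$ is existential. All quads containing a node created for $t$ are added in one step, and together they stand for one atom. So matches and applicability correspond, frontiers are unchanged, and a (fair) derivation of $R'$ spells out a (fair) derivation of $R$.

A node created for $t$ is never a child. If it violates safety together with a descendant, their common origin rule therefore has an original existential variable. The node created for that variable in the same step then violates safety in the derivation of $R$.
\end{proof}

The second tool is a normal form with a fixed number of rule forms. Let $Q$ be an $m$-input, let $\nil$ be a new URI, and let $X$ be a finite set containing $K_m$, $\nil$ and the constants of $Q$. The \emph{base relations} on $X$ are the contexts of $Q$ and the following ternary relations, whose unmentioned arguments are arbitrary:
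\begin{itemize}
\item $\p{Eq}(x,y,z)$ holds if $x=y$;
\item $\p{Nx}(x,y,z)$ holds if $y$ directly follows $x$ in the sequence $\nil,n_1,\dots,n_m$;
\item $\p{Is}^\kappa(x,y,z)$ holds if $x=\kappa$, for $\kappa\in K\cup\{\nil\}$.
\end{itemize}
A \emph{queue program} of arity $N\ge3$ has $N$-ary predicates numbered $0,1,2,\dots$ and variables ranging over $X$. With $\vec x=x_1,\dots,x_N$ and $B$ a base relation, its rules have the forms
\begin{align*}
B(x_1,x_2,x_3)&\to P(\vec x) \tag{$B$}\\
P'(\vec x),\,P''(\vec x)&\to P(\vec x) \tag{and}\\
P'(x_2,\dots,x_N,x_1)&\to P(\vec x) \tag{rot}\\
P'(x_3,\dots,x_N,x_2,x_1)&\to P(\vec x) \tag{swap}\\
P'(x_2,\dots,x_N,y)&\to P(\vec x). \tag{drop}
\end{align*}
It accepts if predicate 0 is nonempty in the least fixpoint. The next lemma is the usual translation into operations on relations of a fixed arity, and is proved in the Appendix.

\begin{lemma}\label{lem:queue}
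Given a Datalog program $\Pi$ of width $w$ with constants in $K_m$, and $N\ge2w$, one can compute in time polynomial in $\|\Pi\|+m+N$ a queue program of arity $N$ that accepts the same $m$-inputs, for every choice of $X$.
\end{lemma}

The third tool is classical. Datalog with negation on input relations expresses all polynomial-time queries on structures with a successor relation, a minimum and a maximum (\cite{Pap}; see \cite[Section~17.4]{AHV}). If there are no further input relations, negation can be eliminated by using the transitive closure of the successor relation. This gives the following.

\begin{property}\label{prop:ptime}
Suppose that finitely many relations of fixed arity on $\{0,\dots,T-1\}$ are computable from $T$ in time polynomial in $T$. Then one Datalog program computes them, for all $T$, from the successor relation, minimum and maximum of that set.
\end{property}

\subsection{Simulating a Datalog Family with Safe BRs}
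Assume (d), with family $(\Pi_u)$. For an integer $k$ and $m\ge1$ put
\[
h=(2m)^k-1,\qquad N=2^h,\qquad T=2^N .
\]
Fix $k$ so large that, for all $m\ge1$, $N$ is at least twice the width of $\Pi_m$, and the queue program $\Pi'_m$ of arity $N$ for $\Pi_m$ is computed from $m$ in at most $T$ steps. The bounds on a Datalog family and Lemma~\ref{lem:queue} make this possible. The predicates of $\Pi'_m$ are then numbers below $T$.

For each rule form $\varphi$, let the relation $\p{Rule}^\varphi$ list the numbers of $P$, $P'$, $P''$, as far as present, for the rules of that form in $\Pi'_m$. Since $T$ determines $m$, Property~\ref{prop:ptime} gives one Datalog program $G$ that computes these relations from a successor structure of size $T$.

We now define a rule set $R(K,k,G)$. Let $0,1,\nil,\bot$ be distinct URIs outside $K$. They may also occur in the input, because the rules never confuse an argument holding an input constant with one holding a node of the construction.

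\paragraph{Names and copies}
The \emph{names} are $0$ and the constants in named positions. All names are URIs. Every constant of the input also receives one Skolem \emph{copy}:
\begin{align*}
&\to\p{Name}(0),\\
c(x_1,x_2,x_3)&\to\p{Name}(x_j) &&\text{for }(c,j)\in\Pos,\\
c(x_1,x_2,x_3)&\to\exists y\ \p{Copy}(x_j,y) &&\text{for }c\in\C,\ 1\le j\le 3.
\end{align*}

\paragraph{Worlds and lists}
The following scheme grows the tree of repetition-free sequences of labels. A new node may have successors only after it has walked up to the root and blocked every label on the way. The term $s(v)$ is either $v$ or $\bot$.
\begin{align}
&\to\p{Rdy}(\nil)\notag\\
\p{Rdy}(v),\,\p{Lab}(\vec x)&\to\exists v'\ E(v,\vec x,v')\label{r:grow}\\
E(v,\vec x,v')&\to\p{Up}(v',v')\label{r:start}\\
\p{Up}(v,v_2),\,E(v_1,\vec x,v_2)&\to E(v,\vec x,s(v))\label{r:block}\\
\p{Up}(v,v_2),\,E(v_1,\vec x,v_2),\,E(v,\vec x,s(v))&\to\p{Up}(v,v_1)\label{r:up}\\
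\p{Up}(v,\nil)&\to\p{Rdy}(v)\notag
\end{align}
We use it twice, with separate predicates $\p{Up}$.
\begin{itemize}
\item For \emph{worlds}, $E=\p{Ext}$, $\p{Rdy}=\p{World}$ and $s(v)=v$. The labels are given by $\p{Name}(a),\p{Name}(b)\to\p{Lab}(\sigma,a,b)$ for $\sigma\in\{0,1\}$. We read $(1,a,b)$ as the guess $a=b$ and $(0,a,b)$ as the guess $a\ne b$.
\item For \emph{lists}, $E=\p{Cons}$, $\p{Rdy}=\p{List}$ and $s(v)=\bot$. The labels are the names. The atom $\p{Lab}(a)$ in (\ref{r:grow}) is $\p{Cons}(\bot,a,\bot)$, and we add the rule $\p{Name}(a)\to\p{Cons}(\bot,a,\bot)$.
\end{itemize}
In each tree, the \emph{nodes} are $\nil$ and the blank nodes created by (\ref{r:grow}), and the \emph{edges} are the atoms created by (\ref{r:grow}). Each node \emph{spells} the sequence of labels on its path from $\nil$. By a world or a list we always mean a node. In particular $\bot$ is not a list, although $\p{List}(\bot)$ can be derived.

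\begin{claim}(1)
At every moment of every derivation from an input, the following hold in both trees.
\begin{itemize}
\item[(i)] Every $E$-atom is an edge between nodes, or is $E(v,\vec x,s(v))$ for a node $v$ whose sequence contains $\vec x$, or is $\p{Cons}(\bot,a,\bot)$ for a name $a$.
\item[(ii)] No node spells a sequence with a repetition.
\end{itemize}
In the result of a fair derivation, every repetition-free sequence is spelled by exactly one node $v$. This node satisfies $\p{Rdy}(v)$, and $E(v,\vec x,s(v))$ holds for all its labels $\vec x$.
\end{claim}
\begin{proof}
The variables $v,v',v_1,v_2$ only take nodes as values, or $\bot$ in the tree of lists. Rule (\ref{r:grow}) is never applicable with $v=\bot$, since its body then satisfies its head.

We prove (i) by induction on the derivation, together with the following statement. If $\p{Up}(v,v_1)$ holds and $v$ is a node, then $v_1$ lies on the path from $\nil$ to $v$, and $E(v,\vec x,s(v))$ is present for every label $\vec x$ between $v_1$ and $v$.

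Rules (\ref{r:grow}) and (\ref{r:start}) clearly preserve both statements. In (\ref{r:block}) and (\ref{r:up}) with $v$ a node, $v_2$ is a node on the path to $v$. By (i), $E(v_1,\vec x,v_2)$ is either the edge into $v_2$ or a loop carrying a label of $v_2$. In both cases $\vec x$ is a label of $v$, so (\ref{r:block}) preserves (i). Rule (\ref{r:up}) adds nothing for a loop, and for an edge its body contains the required atom. With $v=\bot$, rule (\ref{r:block}) only yields $\p{Cons}(\bot,a,\bot)$.

So when $\p{Rdy}(v)$ holds for a node $v$, rule (\ref{r:grow}) is already satisfied for every label of $v$. This gives (ii). In a fair derivation every node completes its walk. For a label not in its sequence, (i) shows that only an edge can satisfy (\ref{r:grow}), so exactly one such edge is created.
\end{proof}

\paragraph{Elements and tiers}
From here on, a subscript denotes an additional argument. A rule with subscript $L$ (resp.\ $W$) has the additional body atom $\p{List}(L)$ (resp.\ $\p{World}(W)$). We collect the prefixes of $L$ and a set of \emph{elements}:
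\begin{align*}
&\to\p{Pre}_L(L), &\p{Pre}_L(M'),\,\p{Cons}(M,a,M')&\to\p{Pre}_L(M),\\
\p{Pre}_L(M)&\to\p{El}_L(M), &\p{Copy}(d,x)&\to\p{El}_L(x),
\end{align*}
and $\to\p{El}_L(\kappa)$ for $\kappa\in K\cup\{0,1\}$. The order of the names in $L$ is read off by
\begin{align*}
\p{Pre}_L(M),\,\p{Cons}(\nil,a,M)&\to\p{First}_L(a),\\
\p{Pre}_L(M''),\,\p{Cons}(M,a,M'),\,\p{Cons}(M',b,M'')&\to\p{Next}_L(a,b),\\
\p{Cons}(M,a,L)&\to\p{Last}_L(a).
\end{align*}
If $L$ spells $a_1\cdots a_m$, its \emph{tiers} are the $(2m)^k$ tuples in $\{0,1\}^k\times\{a_1,\dots,a_m\}^k$, numbered $0,\dots,h$ in lexicographic order. From the three predicates above, the usual Datalog rules for this order define the least tier $\p{Low}_L(\vec t)$, the greatest tier $\p{High}_L(\vec t)$ and the successor relation $\p{Step}_L(\vec t,\vec t')$.

\paragraph{Words}
Tier $i$ is to hold one constant for each word of $2^i$ elements. Let $\beta$ stand for $\p{Step}_L(\vec t,\vec t'),\p{Wd}_L(\vec t,x),\p{Wd}_L(\vec t,y)$.
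\begin{align}
\p{Low}_L(\vec t),\,\p{El}_L(x)&\to\p{Wd}_L(\vec t,x)\notag\\
\beta&\to\p{Cat}_\bot(\vec t',x,y,\bot)\label{r:sink}\\
\beta,\ \p{Cat}_\bot(\vec t',x,y,\bot)&\to\exists z\ \p{Cat}_L(\vec t',x,y,z)\label{r:cat}\\
\p{Cat}_L(\vec t,x,y,z)&\to\p{Wd}_L(\vec t,z)\notag\\
\p{High}_L(\vec t),\,\p{Wd}_L(\vec t,x)&\to\p{Top}_L(x)\notag
\end{align}
All remaining rules are Datalog rules, and none of them derives a predicate introduced so far.

We record an observation that is used twice. If $L$ is a list, an atom with subscript $L$ is derived only by a rule instance with that same value of $L$, since (\ref{r:sink}) writes only to the subscript $\bot$. Every $\p{Cons}$-atom used by such an instance ends in a prefix of $L$, so by Claim~1 it is an edge. Hence nothing derived for $\bot$ can add an unintended atom for a list. The rules with subscripts given below have the same two properties.

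\begin{claim}(2)
For every choice of $G$, every derivation of $R(K,k,G)$ from an input is safe.
\end{claim}
\begin{proof}
Copies have no Skolem descendants. The Skolem descendants of a tree node are the nodes before it on its path. By Claim~1 their origin vectors carry different labels, and labels consist of URIs. So these vectors are not isomorphic.

Rule (\ref{r:cat}) is never applicable with $L=\bot$, since its body then satisfies its head. For a list $L$, the observation above shows that $\p{Step}_L$ is at all times contained in the successor relation on its tiers. Thus a node created by (\ref{r:cat}) in tier $i+1$ has as children $L$, some URIs, and two words of tier $i$ for the same list. Words of tier 0 are URIs, lists or copies. Hence every descendant created by (\ref{r:cat}) lies in a smaller tier. The tier is a tuple of URIs and is part of the origin vector, so again the vectors are not isomorphic.
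\end{proof}

\paragraph{Shifts and numbers}
We abbreviate a body atom $\p{Cat}_L(\vec t,x,y,z)$ by $z=xy$. The atom $\p{Sh}_L(x,a,b,y)$ is to say that $y$ arises from $x$ by removing its first element $a$ and appending $b$:
\begin{align*}
\p{El}_L(a),\,\p{El}_L(b)&\to\p{Sh}_L(a,a,b,b),\\
x=x_1x_2,\ y=y_1y_2,\ \p{Sh}_L(x_1,a,e,y_1),\ \p{Sh}_L(x_2,e,b,y_2)&\to\p{Sh}_L(x,a,b,y).
\end{align*}
Words over $\{0,1\}$ serve as numbers. We assert $\p{Bin}_L(0)$, $\p{Bin}_L(1)$, $\p{Zero}_L(0)$, $\p{Max}_L(1)$ and $\p{Inc}_L(0,1)$. With $A$ ranging over $\p{Bin}$, $\p{Zero}$ and $\p{Max}$, we add
\begin{align*}
z=xy,\ A_L(x),\ A_L(y)&\to A_L(z),\\
z=xy,\ z'=xy',\ \p{Bin}_L(x),\ \p{Inc}_L(y,y')&\to\p{Inc}_L(z,z'),\\
z=xy,\ z'=x'y',\ \p{Inc}_L(x,x'),\ \p{Max}_L(y),\ \p{Zero}_L(y')&\to\p{Inc}_L(z,z').
\end{align*}
We include $G$, with the subscript $L$ on all its predicates. Its successor relation, minimum and maximum are $\p{Inc}_L$, $\p{Zero}_L$ and $\p{Max}_L$, restricted to $\p{Top}_L$.

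\paragraph{The simulated input}
The prefix of length $i$ plays the role of $n_i$. It denotes the $i$-th name of the list, and also each name that the world guesses to be equal to it. For $\kappa\in K$:
\begin{align*}
&\to\p{Den}_{W,L}(\kappa,\kappa),\\
\p{Pre}_L(M'),\,\p{Cons}(M,a,M')&\to\p{Den}_{W,L}(M',a),\\
\p{Pre}_L(M'),\,\p{Cons}(M,a,M'),\,\p{Ext}(W,1,a,b,W)&\to\p{Den}_{W,L}(M',b),\\
\p{Den}_{W,L}(x,d)&\to\p{Den}^+_{W,L}(x,d),\\
\p{Copy}(d,x)&\to\p{Den}^+_{W,L}(x,d).
\end{align*}
For $c\in\C$, let $D^j$ be $\p{Den}_{W,L}$ if $(c,j)$ is named, and $\p{Den}^+_{W,L}$ otherwise. The base relations are defined by
\begin{align*}
c(d_1,d_2,d_3),\,D^1(x_1,d_1),\,D^2(x_2,d_2),\,D^3(x_3,d_3)&\to c_{W,L}(x_1,x_2,x_3),\\
\p{El}_L(x),\,\p{El}_L(z)&\to\p{Eq}_{W,L}(x,x,z),\\
\p{Pre}_L(M'),\,\p{Cons}(M,a,M'),\,\p{El}_L(z)&\to\p{Nx}_{W,L}(M,M',z),\\
\p{El}_L(y),\,\p{El}_L(z)&\to\p{Is}^\kappa_{W,L}(\kappa,y,z),
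\end{align*}
the last for $\kappa\in K\cup\{\nil\}$. For a world $W$ and a list $L$ of length $m$, let $Q_{W,L}$ be the quad-graph given by the relations $c_{W,L}$ in the result of a fair derivation. We identify the prefix of length $i\ge1$ with $n_i$. Copies occur only in unnamed positions, so $Q_{W,L}$ is an $m$-input.

\paragraph{Evaluation}
There is one rule for each form of queue rule, and one for acceptance. We omit the subscripts $W,L$ of $B$ and $\p{Hold}$, and the subscript $L$ elsewhere.
\begin{align*}
\p{Rule}^B(p),\,\p{Top}(x),\,B(a,b,e),\,\p{Sh}(x,a,a,x'),\qquad&\\
\p{Sh}(x',b,b,x''),\,\p{Sh}(x'',e,e,y)&\to\p{Hold}(p,x)\\
\p{Rule}^{\rm and}(p,p',p''),\,\p{Hold}(p',x),\,\p{Hold}(p'',x)&\to\p{Hold}(p,x)\\
\p{Rule}^{\rm rot}(p,p'),\,\p{Sh}(x,a,a,y),\,\p{Hold}(p',y)&\to\p{Hold}(p,x)\\
\p{Rule}^{\rm swap}(p,p'),\,\p{Sh}(x,a,b,x'),\,\p{Sh}(x',b,a,y),\,\p{Hold}(p',y)&\to\p{Hold}(p,x)\\
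\p{Rule}^{\rm drop}(p,p'),\,\p{Sh}(x,a,b,y),\,\p{Hold}(p',y)&\to\p{Hold}(p,x)\\
\p{Zero}(p),\,\p{Hold}(p,x)&\to\p{Yes}_{W,L}
\end{align*}

\begin{claim}(3)
In the result of a fair derivation, let $W$ be a world and $L$ a list. Then $\p{Yes}_{W,L}$ holds iff $L\ne\nil$ and $Q_{W,L}\in q$.
\end{claim}
\begin{proof}
The list $\nil$ has no tiers, so it has no $\p{Hold}$-atoms. Let $L$ have length $m\ge1$, and let $X$ be its set of elements. By the observation before Claim~2, we can evaluate the rules for $L$ on their own. The extra body atom of (\ref{r:cat}) is always supplied by (\ref{r:sink}). The head of (\ref{r:cat}) can be satisfied only by (\ref{r:cat}) itself, so exactly one node is created for each ordered pair of words of a tier below $h$. Hence the words of tier $i$ correspond bijectively to the sequences in $X^{2^i}$.

By induction on $i$, $\p{Sh}_L(x,a,b,y)$ holds iff $x=a\gamma$ and $y=\gamma b$ for some sequence $\gamma$. For the inductive step, split $\gamma$ as $\gamma_1e\gamma_2$ with $|\gamma_1|=|\gamma_2|$. Likewise $\p{Zero}_L$, $\p{Max}_L$ and $\p{Inc}_L$ are, in each tier, the minimum, maximum and successor relation of the binary words.

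In tier $h$ there are $T$ binary words, so $G$ computes the rules of $\Pi'_m$. The evaluation rules restate the five forms of queue rules. Therefore $\p{Hold}_{W,L}(p,x)$ holds iff $\Pi'_m$, run on $Q_{W,L}$ over $X$, derives predicate $p$ for the tuple $x$. The claim follows from Lemma~\ref{lem:queue} and the correctness of $\Pi_m$.
\end{proof}

\paragraph{Acceptance}
A world may consult a list only if it guesses that the entries are pairwise different:
\begin{align}
\p{World}(W),\,\p{Name}(b)&\to\p{New}(W,\nil,b)\notag\\
\p{New}(W,L,b),\,\p{Cons}(L,a,L'),\,\p{Ext}(W,0,a,b,W)&\to\p{New}(W,L',b)\notag\\
\p{World}(W)&\to\p{Sep}(W,\nil)\notag\\
\p{Sep}(W,L),\,\p{New}(W,L,b),\,\p{Cons}(L,b,L')&\to\p{Sep}(W,L')\label{r:sep}\\
\p{Sep}(W,L),\ \p{Yes}_{W,L}&\to\p{Acc}(W)\label{r:acc}\\
\p{Ext}(W,0,a,b,W_0),\,\p{Ext}(W,1,a,b,W_1),\qquad&\notag\\
\p{Acc}(W_0),\,\p{Acc}(W_1)&\to\p{Acc}(W)\label{r:branch}
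\end{align}
This completes $R(K,k,G)$.

\begin{claim}(4)
On an input $Q$, the set $R(K,k,G)$ entails $\p{Acc}(\nil)$ iff $Q\in q$.
\end{claim}
\begin{proof}
Consider a fair derivation. By Claim~1, the loops at a world $W$ are exactly its guesses, and the only $\p{Cons}$-atom ending in a list other than $\nil$ is its edge. So for a list $L$ and a name $b$, $\p{New}(W,L,b)$ holds iff $W$ guesses $a\ne b$ for all entries $a$ of $L$.

\emph{(Only if)} Call a world \emph{truthful} if all its guesses are true. For truthful $W$, the atom $\p{Sep}(W,\bot)$ is never derived. Otherwise it would first be derived by (\ref{r:sep}), from $\p{New}(W,L,b)$ and $\p{Cons}(L,b,\bot)$ with $L$ a list. By Claim~1, $b$ is an entry of $L$, so $W$ would guess $b\ne b$.

We show by induction on the derivation that $\p{Acc}(W)$ for a truthful $W$ implies $Q\in q$. Suppose the atom comes from (\ref{r:branch}), and let $(\sigma,a,b)$ be the true one of the two guesses. Then $W_\sigma$ is $W$ or the extension of $W$ by that guess. It is truthful, and $\p{Acc}(W_\sigma)$ was derived earlier.

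Suppose instead that the atom comes from (\ref{r:acc}). Then $L\ne\bot$, so $Q_{W,L}\in q$ by Claim~3. As $W$ is truthful, $\p{Den}^+_{W,L}$ is a partial function that fixes $K$. By the definition of $Q_{W,L}$, it is a $K$-homomorphism from $Q_{W,L}$ to $Q$. So $Q\in q$. Finally, $\nil$ is truthful.

\emph{(If)} Let $Q\in q$. We show $\p{Acc}(W)$ for all worlds $W$, by induction on the number of ordered pairs of names about which $W$ makes no guess. If $(a,b)$ is such a pair, both extensions of $W$ by a guess about it exist. They satisfy $\p{Acc}$ by induction, and (\ref{r:branch}) applies.

Suppose there is no such pair. Say that $a$ \emph{covers} $b$ if $a=b$ or $W$ guesses $a=b$. Start with the empty sequence, and as long as some name is covered by no entry, append such a name. The result $a_1\cdots a_m$ is repetition-free, and it is nonempty because $0$ is a name. Let $L$ be the list that spells it. For $i<j$, $W$ does not guess $a_i=a_j$, so it guesses $a_i\ne a_j$. Hence $\p{Sep}(W,L)$ holds.

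Map each member of $K$ to itself, each other name $b$ to some $n_i$ such that $a_i$ covers $b$, and each remaining constant of $Q$ to its copy. The image of a constant $d$ denotes $d$, and it is not a copy if $d$ occurs in a named position. So this is a $K$-homomorphism from $Q$ to $Q_{W,L}$, and $Q_{W,L}\in q$. Claim~3 and (\ref{r:acc}) give $\p{Acc}(W)$. Note that the guesses of $W$ need not be consistent.
\end{proof}

\begin{lemma}\label{lem:simulation}
Condition (d) implies condition (a).
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:arity} to $R(K,k,G)$ and $\p{Acc}(\nil)$, and use Claims~2 and~4.
\end{proof}

\begin{remark}
Lemma~3 and Theorem~4 of~\cite{JKMS} state that a fixed safe rule set has a dChase of polynomial size and PTIME data complexity. Their proof treats the depth of Skolem blank nodes as a constant once $R$ is fixed. This is right for msafety and csafety, but the relation $\cong$ also distinguishes the URIs of the data. Indeed, the fixed rule set above has a safe dChase with at least $T$ nodes on an input with $m$ names. We have not used those bounds.
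\end{remark}

\section{Safety, Msafety and Datalog: A Formal Comparison}\label{sec:comparison}
Call a query \emph{safely expressible} if it satisfies the conditions of Theorem~\ref{thm:main}. Evaluating its Datalog family decides it in time $n^{2^{\mathrm{poly}(u)}}$ on inputs of size $n\ge2$ with $u$ URIs in named positions. On standard RDF this is polynomial for every fixed number of predicates.

\subsection{Generalized RDF and Ground Data}
\begin{corollary}\label{cor:datalog}
For every $\Pos$, a query is expressed by a set of BRs that is msafe (resp.\ csafe) on all inputs iff it is defined by a Datalog program. For $\Pos=\emptyset$, the safely expressible queries are also exactly these.
\end{corollary}
\begin{proof}
An msafe dChase has depth at most $|R|$. So the proof of Lemma~\ref{lem:unroll}, with $d=|R|$, gives one weakly acyclic set for all inputs, and Lemma~\ref{lem:flatten} gives one program. For $\Pos=\emptyset$ every quad-graph over $\C$ is a 0-input, so $\Pi_0$ defines the query. The converses follow from the last statement of Lemma~\ref{lem:arity}.
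\end{proof}
In particular, the \emph{universally safe} rule sets of~\cite{JKMS}, which are safe on every quad-graph, express no more queries than the msafe ones.

\begin{corollary}\label{cor:ground}
If all positions are named, a query is safely expressible iff it is homomorphism-closed and decidable in 2EXPTIME.
\end{corollary}
\begin{proof}
The bound $n^{2^{\mathrm{poly}(u)}}$ with $u\le n$ gives one direction. Conversely, let $q$ be in 2EXPTIME and closed under $K$-homomorphisms. There are $2^{|\C|(|K|+u)^3}$ $u$-inputs. Decide $q$ on each, and let $\Pi_u$ contain the variable-free rule $Q\to\p{goal}$ for each $u$-input $Q\in q$. Since $q$ is closed under adding quads, this is a Datalog family for $q$.
\end{proof}

\subsection{Standard RDF}
The next queries show how large a pattern of blank nodes a vocabulary can pay for. Fix $c\in\C$ and URIs $\p{start},\p{end},\p{next},\p{edge}$. An \emph{$\ell$-chain} is a sequence $p_1,\dots,p_\ell$ of constants, each occurring as a predicate in $c$, such that $\p{start},p_1,\dots,p_\ell,\p{end}$ is a $\p{next}$-walk in $c$. An \emph{$f$-clique} is a sequence $x_1,\dots,x_f$ with $c(x_i,\p{edge},x_j)$ for all $i\ne j$.

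Let $g$ map positive integers to positive integers, with $g(\ell)$ computable in time polynomial in $\ell$. A quad-graph belongs to $q_g$ if some chain repeats a constant, or if for some $\ell\ge1$ there are an $\ell$-chain and a $2^{g(\ell)}$-clique. The query $q_g$ is homomorphism-closed and decidable in exponential time.

\begin{theorem}\label{thm:threshold}
If exactly the predicate positions are named, $q_g$ is safely expressible iff $g$ is bounded by a polynomial. The safely expressible queries then lie strictly between the Datalog queries and the homomorphism-closed 2EXPTIME queries.
\end{theorem}
\begin{proof}
A fixed Datalog program detects a chain with a repetition. In a $u$-input without one, chains have length at most $u+4$. If $g$ is polynomially bounded, adding one rule for each such length gives a Datalog family.

For the converse we use the pebble argument of~\cite{KV}. By Lemmas~\ref{lem:unroll} and~\ref{lem:flatten} we may take a Datalog family over a set $K$ containing the four URIs. Let $A_f$ be the $u$-input that consists of the quads $c(n_i,n_i,n_i)$ for $i\le u$, the $\p{next}$-path $\p{start},n_1,\dots,n_u,\p{end}$, and a complete loop-free $\p{edge}$-graph on $f$ blank nodes. For $f=2^{g(u)}$ we have $A_f\in q_g$ and $A_{f-1}\notin q_g$.

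Suppose a program of width less than $f$ derives an atom from $A_f$. Then it derives from $A_{f-1}$ the image of that atom under any injection of its blank nodes into those of $A_{f-1}$. This follows by induction, because the injection extends to the at most $f-1$ blank nodes of a rule instance. Applied to $\p{goal}$, it shows that $\Pi_u$ has width at least $2^{g(u)}$. So $g$ is polynomially bounded.

The same argument shows that for $g(\ell)=\ell$ no single Datalog program defines $q_g$. The function $g(\ell)=2^\ell$ gives the other separation.
\end{proof}

\subsection{Recognizing Safety on All Inputs}
\begin{theorem}\label{thm:recognition}
For all $\C$ and $\Pos$ the following hold.
\begin{itemize}
\item[(i)] It is undecidable whether a given set of BRs is safe on all inputs. Universal safety is undecidable too.
\item[(ii)] There is a decidable class of sets of BRs, all of whose derivations from inputs are safe, that expresses every safely expressible query.
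\end{itemize}
\end{theorem}
\begin{proof}
(i) The Appendix gives a reduction from the universality of context-free grammars.
(ii) Take the translations under Lemma~\ref{lem:arity} of the sets $R(K,k,G)$, for arbitrary $K$, $k$ and $G$. Membership is a syntactic test. Claim~2 and Theorem~\ref{thm:main} give the two properties.
\end{proof}
Part (i) shows that universal safety cannot be tested on a critical quad-graph, as \cite[Property~4]{JKMS} proposes. That quad-graph already satisfies every literal-free rule of $R$, so no such rule is applicable to it.

\section{Related Work}\label{sec:related}
\paragraph{Acyclicity notions}
Weak acyclicity~\cite{FKMP}, joint acyclicity~\cite{KR} and model-faithful acyclicity~\cite{MFA} bound the depth of the chase independently of the data. Such rule sets express only Datalog queries~\cite{Marnette,KR,ZZY}. Lemma~\ref{lem:flatten} and Corollary~\ref{cor:datalog} are instances of that argument. Datalog does not express all homomorphism-closed PTIME queries~\cite{DK}. It is known that the usual critical instance fails for the restricted chase; see Karimi et al.~\cite{KZY}. Our use of grammars in Theorem~\ref{thm:recognition} follows Shmueli~\cite{Shmueli}.

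\paragraph{The chase beyond polynomial time}
Kr\"otzsch et al.~\cite{KMR} showed that a terminating restricted chase can decide queries of non-elementary complexity. Our sink is related to their emergency brake, but it is in force from the start and does not depend on fairness. Carral et al.~\cite{CDKL} represent sets by blank nodes and block repeated insertions by loops, as our worlds do. The walk in rules (\ref{r:start})--(\ref{r:up}) makes this blocking independent of the strategy.

The saturating rule sets of Hanisch and Kr\"otzsch~\cite{HK} are the closest termination criterion. Their Lemma~16 shows that certain rules are not applied twice with the same parameters along a chain of nulls, which resembles safety. They prove termination under Datalog-first strategies and obtain $k$-EXPTIME-complete data complexity. The construction of long orders by repeated pairing, which they use as we do, appears in Cal\`{\i} et al.~\cite{CGP}.

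\paragraph{Capturing results}
Gottlob et al.~\cite{GRS} capture EXPTIME by weakly guarded rules, with the help of negation. Rudolph and Thomazo~\cite{RT} capture the recursively enumerable homomorphism-closed queries by unrestricted rules. Bourgaux et al.~\cite{BCKRT} capture the decidable ones by rule sets whose fair derivations terminate, and prove that no such class of rule sets is semi-decidable.

We take from the last two works the idea of requiring acceptance under all guesses, and relying on homomorphism closure for the wrong ones. They guess an order and a completion of the whole database. Our guesses can concern only the named part, and the rest of the data, which may be arbitrarily large, has to be processed within the depth that the names pay for. This is why the answer is a family of Datalog programs in general, and a complexity class on ground data.

\section{Summary and Conclusion}\label{sec:conclusion}
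\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|}
\hline
Named positions & Csafe or msafe & Safe\\
\hline
None (generalized RDF) & Datalog & Datalog\\
Predicates (standard RDF) & Datalog & Homomorphism-closed, with a uniform\\
 & & family indexed by the number of predicates\\
All (ground data) & Datalog & Homomorphism-closed 2EXPTIME\\
\hline
\end{tabular}
\caption{Boolean queries expressed by rule sets that have the property on all inputs}
\label{tab:summary}
\end{table}
We have determined the Boolean queries that safe bridge rules express; Table~\ref{tab:summary} lists the three main cases. Safety is a uniform version of weak acyclicity: one safe rule set does the work of a whole family of weakly acyclic ones, as long as the query is homomorphism-closed. Its advantage over model-faithful acyclicity in the queries it expresses comes entirely from the URIs that the data is guaranteed to contain. Replacing all blank nodes by fresh URIs changes no answer, yet it raises the reach of the criterion from Datalog to all homomorphism-closed queries in 2EXPTIME.

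\appendix
\section{Proofs for Section \ref{sec:lower}}
\begin{proof}[Lemma \ref{lem:queue}]
Each of the following operations on $N$-ary relations takes polynomially many queue rules with new predicates.
\begin{itemize}
\item Form (and) gives intersection. With $P'=P''$ it adds one relation to another.
\item Form (swap), combined with $N-2$ rotations, exchanges two neighbouring coordinates. So every permutation of the coordinates takes $O(N^3)$ rules.
\item Form (drop), combined with permutations, \emph{frees} any chosen coordinate. A tuple is in the result iff it agrees with some tuple of the argument outside that coordinate.
\item The conditions $x_i=x_j$ and $x_i=\kappa$, for $\kappa\in K\cup\{\nil\}$, are permuted base relations. The condition $x_i=n_j$ is obtained from $\p{Is}^{\nil}$ in $j$ rounds of intersecting with $\p{Nx}$, freeing the first coordinate and exchanging the first two. The full relation is obtained by freeing all coordinates of $\p{Eq}$.
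\end{itemize}
Represent an $r$-ary relation of $\Pi$ by the set of $N$-tuples whose first $r$ coordinates belong to it, and give $\p{goal}$ the number 0. For a rule of $\Pi$, assign its variables to distinct coordinates among $w+1,\dots,2w$. For an atom $A(t_1,\dots,t_r)$ of the rule, let $\Delta$ be the intersection of the conditions $x_j=t_j$ for $j\le r$.

For a body atom, intersect $A$ with $\Delta$ and free the coordinates $1,\dots,w$. This gives the assignments that satisfy the atom. Intersect these relations over the body. Then intersect with the $\Delta$ of the head atom, free all coordinates beyond its arity, and add the result to the head predicate.

These operations are monotone and compute exactly the immediate consequences of the rule, so the least fixpoints correspond. Elements of $X$ that occur neither in the input nor in $\Pi$ have no effect, since every variable of a Datalog rule occurs in its body.
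\end{proof}

\section{Proofs for Section \ref{sec:comparison}}
\begin{proof}[Theorem \ref{thm:recognition}(i)]
It is undecidable whether a grammar in Chomsky normal form generates all of $\Sigma^+$~\cite{Harrison}. Given such a grammar with start symbol $S$, treat its terminals as URIs and its nonterminals as auxiliary contexts. Fix $c\in\C$. Write $\p{In}(x)$ and $\p{Out}(x)$ for $c(x,\p{start},x)$ and $c(x,\p{end},x)$, where $\p{start},\p{end}\notin\Sigma$. Short atoms are padded by repeating their last argument. With $a$ ranging over $\Sigma$, let $R$ consist of
\begin{align*}
\p{In}(x)&\to\p{N}(0,1)\\
\p{N}(v,w),\,c(x,a,y)&\to A(w,x,y) &&\text{for productions }A\to a\\
A'(w,x,y),\,A''(w,y,z)&\to A(w,x,z) &&\text{for productions }A\to A'A''\\
\p{In}(x),\,S(w,x,y),\,\p{Out}(y)&\to\p{N}(w,0)\\
\p{N}(v,w),\,\p{In}(x),\,c(x,a,y)&\to\p{P}(w,y)\\
\p{P}(w,x),\,c(x,a,y)&\to\p{P}(w,y)\\
\p{P}(w,x),\,\p{Out}(x)&\to\p{F}(w)\\
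\p{F}(w)&\to\exists w'\ \p{N}(w,w').
\end{align*}

We first note a property of the dChase. The levels of the applied triggers never decrease, since a newly enabled trigger uses a new quad. So when a trigger of level $j$ is applied, every instance of a rule without existential variables whose body is present with level $i<j$ has its head present, with level at most $i+1$. The head is present because the instance would otherwise be preferred. For the same reason, the head cannot have been added by a trigger of level greater than $i$.

Suppose that the grammar generates $\Sigma^+$, and consider the dChase from any quad-graph. Let $w$ be a Skolem blank node. The only atom $\p{N}(v,w)$ is the one that created $w$; let $\lambda$ be its level. Assume that the last rule is applied to $\p{F}(w)$. Tracing this atom back gives a walk of some length $n\ge1$ from an $\p{In}$-constant $x$ to an $\p{Out}$-constant $y$, and $\p{F}(w)$ has level $\lambda+n+1$.

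The word on the walk has a parse tree with at most $n$ nonterminals on each branch. By the property above and induction on this tree, $S(w,x,y)$ is present with level at most $\lambda+n$. Hence $\p{N}(w,0)$ is present and the trigger is not applicable, a contradiction. So no Skolem blank node has a Skolem child, and $R$ is universally safe.

Suppose instead that some word of $\Sigma^+$ is not generated. Take the ground input consisting of a path that spells this word, with its ends marked by $\p{In}$ and $\p{Out}$. No atom $\p{N}(w,0)$ is ever derived. But $\p{F}(w)$ is derived for $w=1$ and for every Skolem blank node $w$, so each of these receives a new successor. The dChase is infinite, and by Property~\ref{prop:depth} it is not safe.
\end{proof}
\end{document}
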